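\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Minimizing Pentagons in the Plane:\\ The Limiting Density Is $1/16$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Limiting Density of Convex Pentagons}
\institute{}
\maketitle

\begin{abstract}
Let $\mu_5(n)$ be the least number of convex pentagons spanned by $n$ points in general position in the plane. Subercaseaux, Mackey, Heule and Martins showed that $\mu_5(n)\le\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}$ and conjectured equality. We prove that their bound is optimal up to a factor $1-O(1/n)$. Hence the limiting density $c_5=\lim\mu_5(n)/\binom n5$ equals $1/16$, as conjectured by \'Abrego. The best previous lower bound, $c_5\ge0.062249116$, came from a large flag algebra computation. Our proof needs no computer. We express the number of pentagons through a sum of squares over pairs of points, and bound this sum by an induction that deletes one vertex of the convex hull at a time. The exact formula for $\mu_5(n)$ remains open.
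\end{abstract}

\section{Introduction}\label{sec:intro}

Computer experiments often reveal the answer to an extremal problem well before anyone can prove it. Searches produce candidate constructions, and semidefinite programs certify that these are nearly optimal, but a small gap may survive every feasible computation. This article closes such a gap for a classical problem in discrete geometry.

\paragraph{\bf The Pentagon Minimization Problem.}
Erd\H{o}s and Szekeres~\cite{ES} proved that every sufficiently large planar set in general position contains $k$ points in convex position. Erd\H{o}s and Guy~\cite{EG} asked for the least number $\mu_k(n)$ of such $k$-subsets among $n$ points. By averaging, $\mu_k(n)/\binom nk$ is nondecreasing in $n$, so it has a limit $c_k$. The constant $c_4$ governs the rectilinear crossing number of complete graphs and is still unknown. We consider the next case.

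\begin{problem}\label{prob:main}
What is the value of $c_5$?
\end{problem}

\paragraph{\bf Earlier Work.}
Guided by local search, Subercaseaux, Mackey, Heule and Martins~\cite{SMHM} gave constructions showing that
\begin{equation}\label{eq:upper}
\mu_5(n)\le\binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}.
\end{equation}
They conjectured that equality always holds, and confirmed this for $n\le16$ using MaxSAT. Inequality~\eqref{eq:upper} gives $c_5\le1/16$. Goaoc, Hubard, de Joannis de Verclos, Sereni and Volec~\cite{GHJSV} had already recorded this bound, together with \'Abrego's conjecture that $c_5=1/16$, and had obtained a lower bound from flag algebras on eight points. Choi, Lidick\'y, Kim and Joo~\cite{CLKJ} recently extended the computation to nine points. Mackey and Subercaseaux~\cite{MS} proved a weaker bound by hand. Table~\ref{tab:bounds} lists these results.

\begin{table}[t]
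\caption{Lower bounds on $c_5$. The upper bound is $1/16=0.0625$.}\label{tab:bounds}
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Reference & Method & Lower bound\\
\midrule
Subercaseaux et al.~\cite{SMHM} & MaxSAT & $0.02564$\\
Mackey and Subercaseaux~\cite{MS} & by hand & $0.04508$\\
Goaoc et al.~\cite{GHJSV} & flag algebras & $0.0608516$\\
Choi et al.~\cite{CLKJ} & flag algebras & $0.062249116$\\
\textbf{This article} & by hand & $\mathbf{1/16}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\bf Our contributions and outline.}
We solve Problem~\ref{prob:main}. More precisely, we prove that for every $n$,
\[
\mu_5(n)\ \ge\ \frac{n^5}{1920}-\frac{n^4}{12}.
\]
This matches~\eqref{eq:upper} up to $O(n^4)$ and gives $c_5=1/16$. We do not determine the lower-order terms, so the exact conjecture of~\cite{SMHM} is not settled.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:squares} reduces the number of pentagons to a sum of squares over pairs of points. Section~\ref{sec:tours} places this sum in a more general setting, where arbitrary weights are constrained only along certain closed motions of a rotating line. The added generality permits an induction, which we carry out in Section~\ref{sec:deletion}. Section~\ref{sec:main} derives the main theorem, and Section~\ref{sec:conclusion} lists open problems.

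\section{Background}\label{sec:background}

Throughout, $P$ is a finite planar set with no three points on a line, $n=|P|$, and $N(P)$ is the number of $5$-subsets of $P$ in convex position. All implied constants are absolute. We put $\sigma(a,b,c)=1$ if $c$ lies to the left of the directed line from $a$ to $b$, and $\sigma(a,b,c)=-1$ if it lies to the right.

An \emph{edge} $ab$ is an ordered pair of distinct points of $P$, with \emph{tail} $a$ and \emph{head} $b$. We identify it with its directed line. Its \emph{level} $\ell(ab)$ is the number of points of $P$ strictly to its right, and its \emph{imbalance} is
\[
\phi(ab)=\sum_{y\ne a,b}\sigma(a,b,y)=n-2-2\ell(ab).
\]

For a $4$-subset $Q$, put $\chi(Q)=1$ if $Q$ is in convex position and $\chi(Q)=-1$ otherwise. Convex position means that the affine dependence of $Q$ has two positive and two negative coefficients. Therefore
\begin{equation}\label{eq:chi}
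\chi(\{y,a,b,c\})=\sigma(a,b,c)\,\sigma(y,a,b)\,\sigma(y,b,c)\,\sigma(y,a,c).
\end{equation}
We also use the elementary fact that five points whose convex hull has $5$, $4$ or $3$ vertices contain exactly $5$, $3$ or $1$ convex quadrilaterals, respectively.

\section{From Pentagons to Squares}\label{sec:squares}

For a triple $T\subseteq P$, let $\tau(T)=\sum_{y\notin T}\chi(T\cup\{y\})$. Our first lemma combines an identity of Mackey and Subercaseaux~\cite[Lemma~9]{MS} with the known relation between convex quadrilaterals and levels~\cite{AF,LVWW}. We include a short proof.

\begin{lemma}\label{lem:count}
We have
\[
32N(P)=\sum_T\tau(T)^2+n\sum_{\{a,b\}}\phi(ab)^2-\frac{n^5}{15}+O(n^4).
\]
\end{lemma}

\begin{proof}
Let $K=\sum_Q\chi(Q)$. For a $5$-subset $S$, let $\zeta(S)=\sum_{Q\subset S}\chi(Q)$, which belongs to $\{5,1,-3\}$. Then $\zeta^2+2\zeta-3$ equals $32$ if $S$ is in convex position, and $0$ otherwise. Moreover,
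\[
\sum_S\zeta(S)=(n-4)K,\qquad
\sum_S\zeta(S)^2=5\binom n5+\sum_T\bigl(\tau(T)^2-(n-3)\bigr).
\]
Hence $32N(P)=\sum_T\tau(T)^2+2nK+n^5/60+O(n^4)$.

Now expand $\sum\phi(ab)^2$. Of the six lines spanned by a $4$-subset, exactly two separate the remaining two points if the subset is in convex position, and exactly three do so otherwise. Thus $Q$ contributes $2+2\chi(Q)$ to the cross terms, and
\[
\sum_{\{a,b\}}\phi(ab)^2=(n-2)\binom n2+2\binom n4+2K.
\]
Eliminating $K$ proves the lemma.\qed
\end{proof}

Next we replace the sum over triples by a sum over pairs. Choose coordinates in which no edge is horizontal, and let $\theta_{ab}\in(0,\pi)$ be the inclination of the undirected line through $a$ and $b$. The rank of this line among those through $a$ is
\[
\rho_a(b)=\bigl|\{y\in P\setminus\{a,b\}:\theta_{ay}<\theta_{ab}\}\bigr|.
\]

\begin{lemma}\label{lem:pairs}
There are integers $z_a=O(n)$, for $a\in P$, such that the weights
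\begin{equation}\label{eq:w}
w(ab)=\bigl(\rho_b(a)+z_b\bigr)-\bigl(\rho_a(b)+z_a\bigr)
\end{equation}
satisfy
\[
\sum_T\tau(T)^2\ \ge\ n\sum_{\{a,b\}}\bigl(\phi(ab)-2w(ab)\bigr)^2-O(n^4).
\]
\end{lemma}

\begin{proof}
Define the antisymmetric function $\psi(a,b)=\sum_{y\ne a,b}\sgn(\theta_{yb}-\theta_{ya})$. We first check that
\begin{equation}\label{eq:psi}
\psi(a,b)=\phi(ab)+2\rho_a(b)-2\rho_b(a).
\end{equation}
By antisymmetry, we may assume that $b$ is higher than $a$. A point $y$ that is higher than both or lower than both contributes $\sigma(a,b,y)$ to $\psi(a,b)$, and $0$ to $\rho_a(b)-\rho_b(a)$. A point of intermediate height contributes $-\sigma(a,b,y)$ to each of them. This proves~\eqref{eq:psi}.

For an antisymmetric function $f$, write $\delta f(a,b,c)=f(a,b)+f(b,c)+f(c,a)$. A point $y\notin\{a,b,c\}$ contributes to $\delta\psi(a,b,c)$ the sign of the permutation that sorts $(\theta_{ya},\theta_{yb},\theta_{yc})$. This sign equals $\sigma(y,a,b)\sigma(y,b,c)\sigma(y,a,c)$. Indeed, the equality is clear when $a,b,c$ are higher than $y$, and reflecting one of them through $y$ changes neither side. By~\eqref{eq:chi},
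\[
\delta\psi(a,b,c)=\sigma(a,b,c)\,\tau(\{a,b,c\})+O(1),
\]
so $\sum_T\tau(T)^2=\sum_T\delta\psi(T)^2+O(n^4)$.

Expanding the squares shows that every antisymmetric $f$ satisfies
\begin{equation}\label{eq:expand}
\sum_T\delta f(T)^2=n\sum_{\{a,b\}}f(a,b)^2-\sum_a\Bigl(\sum_{b\ne a}f(a,b)\Bigr)^2.
\end{equation}
Let $z_a$ be an integer nearest to $-\frac1{2n}\sum_{b\neq a}\psi(a,b)$. Then $z_a=O(n)$ and $|\sum_az_a|\le n/2$. Put $f(a,b)=\psi(a,b)+2z_a-2z_b$. We have $\delta f=\delta\psi$, and $f=\phi-2w$ by~\eqref{eq:psi}. Each inner sum in~\eqref{eq:expand} has absolute value at most $2n$, and the lemma follows.\qed
\end{proof}

\section{Tours and Energy}\label{sec:tours}

Fix an integer $k\ge0$ with $|P|\ge2k+3$. For an edge $e$, put
\[
\lambda(e)=k-\ell(e),
\]
and call $e$ \emph{shallow} if $\lambda(e)\ge0$.

As in the classical study of halving lines~\cite{ELSS}, we rotate a directed line counterclockwise about a \emph{pivot} in $P$. Whenever the line meets a second point, it forms an edge, directed like the line. A point met ahead of the pivot arrives from the left side, and a point met behind the pivot arrives from the right side. At each edge we may keep the pivot or move it to the other endpoint. A move from tail to head is a \emph{forward jump}, and a move from head to tail is a \emph{backward jump}.

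A \emph{walk} is such a motion in which every edge visited is shallow. A \emph{tour} is a closed walk in which the line turns by exactly $2\pi$. Given weights $w$ on the shallow edges, the \emph{cost} of a walk visiting $e_1,\dots,e_t$ is
\[
\sum_{i=1}^t\bigl(1+\varepsilon_iw(e_i)\bigr),
\]
where $\varepsilon_i$ is $1$ at a forward jump, $-1$ at a backward jump, and $0$ otherwise.

\begin{definition}
An integer-valued function $w$ on the shallow edges is \emph{feasible for $(P,k)$} if every tour with at most three forward jumps has cost at least $4k+4$. Its \emph{energy} is
\[
E(P,k,w)=\sum_{e\text{ shallow}}\Bigl(\lambda(e)^2+\bigl(w(e)-\lambda(e)\bigr)^2\Bigr).
\]
\end{definition}

Bounding a sum of squares subject to lower bounds on the costs of walks is in the spirit of Duffin's extremal length~\cite{Duffin}. The weights of the previous section are an example.

\begin{lemma}\label{lem:example}
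If $n=2k+3$, then the weights~\eqref{eq:w} are feasible for $(P,k)$.
\end{lemma}

\begin{proof}
Follow the quantity $\rho_a(b)+z_a$ along a tour, where $a$ is the pivot and $b$ is the other endpoint of the current edge. At $e_i$ it changes by $\varepsilon_iw(e_i)$. From one edge to the next it increases by $1$, with an additional drop of $n-1$ when the line passes through a horizontal position. There are two such positions, and the total change is zero. So every tour has cost $2(n-1)=4k+4$.\qed
\end{proof}

We will use two geometric properties of walks.

\begin{lemma}\label{lem:halfturn}
\begin{enumerate}
\item[(a)] Every tour has at least three forward jumps.
\item[(b)] If a walk visits an edge $bv$ and later arrives at an edge $va$ with pivot $a$, then it makes a forward jump strictly between these two edges.
\end{enumerate}
\end{lemma}

\begin{proof}
At every moment of a walk, at most $k+2$ points lie on or to the right of the line, since they all lie on or to the right of the last edge visited.

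Suppose that the line leaves an edge $e$ and then makes no forward jump. As long as it has turned by at most $\pi$, backward jumps keep the pivot on or to the right of $e$. If it turned by $\pi$, then its closed right half-plane and that of $e$ would cover the plane, and both would contain the two endpoints of $e$. This would give $|P|\le2(k+2)-2$, a contradiction. So consecutive forward jumps of a tour are less than $\pi$ apart, which proves~(a).

If (b) failed, the line would turn by an angle in $(0,\pi)$ from $bv$ to $va$. The pivot $a$ would then lie strictly to the left of $bv$, which we have just excluded.\qed
\end{proof}

The following inequality is the core of the article.

\begin{theorem}\label{thm:energy}
If $k\ge0$, $|P|\ge2k+3$, and $w$ is feasible for $(P,k)$, then
\[
E(P,k,w)\ \ge\ \frac{k(k+1)^2(k+2)}{3}.
\]
\end{theorem}

The right-hand side equals $\sum_{j=0}^k4(j+1)(k-j)^2$, which is the value of $\sum\lambda(e)^2$ when there are $4(j+1)$ edges of each level $j\le k$. There may be fewer, for instance when the convex hull is a triangle. The theorem says that the terms $(w-\lambda)^2$ then make up the difference.

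\section{Deleting a Hull Vertex}\label{sec:deletion}

Deleting hull vertices is a familiar way to count edges of low level~\cite{AGOR}. Here we must also carry the weights through the deletion.

\begin{proposition}\label{prop:step}
Let $k\ge1$ and $|P|\ge2k+3$, and let $w$ be feasible for $(P,k)$. Let $v$ be a vertex of the convex hull of $P$, and put $P'=P\setminus\{v\}$. Then there is a function $w'$, feasible for $(P',k-1)$, such that
\[
E(P,k,w)-E(P',k-1,w')\ \ge\ 4\sum_{i=0}^ki^2.
\]
\end{proposition}

Theorem~\ref{thm:energy} follows by induction on $k$. The case $k=0$ is trivial, and the claimed bounds for $k$ and $k-1$ differ by exactly $4\sum_{i=0}^ki^2$. The rest of this section proves the proposition. Levels, walks and costs refer to $(P,k,w)$ unless stated otherwise.

\subsection{Tracks}

Call an edge of $P'$ \emph{facing} if $v$ lies to its left. Write $b\prec c$ if $bc$ is facing. Since $v$ is a hull vertex, this is a linear order on $P'$. Let $L=\{a_0,\dots,a_k\}$ consist of the first $k+1$ points in increasing order, and let $R=\{b_0,\dots,b_k\}$ consist of the last $k+1$ points in decreasing order. These two \emph{classes} are disjoint. The shallow edges containing $v$ are $va_i$ and $b_iv$, both of level $i$, for $0\le i\le k$. For $a\in L\cup R$, let $e$ be the shallow edge joining $a$ and $v$, and put
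\[
r_a=\ell(e),\qquad u_a=w(e)-\lambda(e).
\]

After an orientation-preserving affine map, $v$ is the origin, $P'$ lies below the $x$-axis, $L$ lies in $x<0$, and $R$ lies in $x>0$. We will use two observations.
\begin{itemize}
\item Reflecting in the $y$-axis, while reversing all edges and all walks, exchanges $L$ and $R$. It preserves levels, facing edges, the types of jumps, and costs. We call this \emph{mirror symmetry}.
\item A closed walk is a tour exactly when its line points west once. The line never points west while $v$ is on its left, nor while it turns about $v$ from $va_0$ to $va_k$. It does so once when it turns about $v$ from $b_0v$ to the next edge, $va_0$. This shows that all closed walks constructed below are tours.
\end{itemize}

The \emph{track} of $a\in L$ is the sequence of edges of $P'$ met when $va$ is rotated counterclockwise about $a$ through the angle $\pi$. It consists of all facing edges that contain $a$. An edge $ya$ of this track is an \emph{ascent} of $a$, and an edge $ay$ is a \emph{descent} of $a$. The definitions for $b\in R$ are the mirror images: we rotate $bv$ clockwise about $b$, the ascents are the edges $by$, and the descents are the edges $yb$. In both classes, the other endpoint passes from right to left at an ascent, and from left to right at a descent. This gives the following test.

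\medskip\noindent\textbf{Side test.} Let $e$ be an edge on the track of $a$. Another ascent of $a$ precedes $e$ if and only if its other endpoint lies to the left of $e$. Another descent of $a$ precedes $e$ if and only if its other endpoint lies to the right of $e$.
\medskip

All tracks are compatible with a single ordering of the facing edges. Indeed, write the line of a facing edge as $\alpha x+\beta y=1$. During the rotation that defines a track of either class, $\beta$ decreases strictly from $+\infty$ to $-\infty$. We \emph{process} the facing edges in order of decreasing $\beta$, breaking ties arbitrarily.

\subsection{The New Weights}

When a facing edge is processed, it is classified as \emph{good}, \emph{bad}, a \emph{bridge}, or \emph{plain}. Each $a\in L\cup R$ keeps five counters, which refer to the edges of its track processed so far:
\begin{itemize}
\item $p_a$ and $s_a$ count its ascents and its descents;
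\item $g_a$ and $d_a$ count its good descents and its bad descents;
\item $x_a$ counts its descents whose other endpoint belongs to the opposite class and was active at that edge, in the sense defined next.
\end{itemize}
Put
\[
h_a=k-r_a-s_a,\qquad F_a=u_a+g_a-x_a,\qquad A_a=k+1+u_a+p_a+s_a-d_a,
\]
and call $a$ \emph{active} if $h_a>\max(F_a,0)$. Values \emph{at} an edge are those just before it is processed. The current edge $e$ is classified as follows.
\begin{itemize}
\item Suppose that $e$ is an ascent of an active point $a$. Its other endpoint $c$ then lies in the same class, and $e$ is a descent of $c$. We call $e$ \emph{good} if $w(e)\le A_a-A_c$, and \emph{bad} if $w(e)\ge A_a-A_c+1$. Exactly one of these holds, as all quantities are integers.
\item If $e$ joins an active point of $L$ to an active point of $R$, it is a \emph{bridge}.
\item In all other cases, $e$ is \emph{plain}.
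\end{itemize}
For a facing edge, define
\[
\kappa(e)=\begin{cases}0&\text{if $e$ is good,}\\1&\text{if $e$ is bad or plain,}\\2&\text{if $e$ is a bridge.}\end{cases}
\]
Put $\kappa(e)=0$ for the other edges of $P'$. In passing to $(P',k-1)$, the value of $\lambda$ drops by one on facing edges and is unchanged on the others. So every shallow edge of $(P',k-1)$ is shallow in $(P,k)$, and on these edges we define
\[
w'=w-\kappa.
\]

An ascent of $a$ changes neither $h_a$ nor $F_a$. A descent lowers $h_a$ by one and lowers $F_a$ by at most one. Hence \emph{an inactive point never becomes active again}. Also, counting the points to the right of an edge $e$ on the track of $a$ gives
\begin{equation}\label{eq:lambda}
\lambda(e)=\begin{cases}h_a+p_a&\text{if $e$ is a descent of $a$,}\\h_a+p_a+1&\text{if $e$ is an ascent of $a$.}\end{cases}
\end{equation}
In particular, if $h_a>0$ at $e$, then $\lambda\ge1$ on $e$ and on all earlier edges of the track. The next lemma explains the role of $A_a$.

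\begin{lemma}\label{lem:reach}
Let $e$ lie on the track of $a\in L$, with $h_a>0$ at $e$. There is a walk of cost at most $A_a$ that begins at $va_0$ with pivot $v$ and ends just before $e$ with pivot $a$. It visits $va_0,\dots,va_i$ for some $i\ge r_a$, makes its only forward jump at $va_i$, and then visits only facing edges. The mirror statement holds for $R$.
\end{lemma}

\begin{proof}
We use induction along the processing order. If $e$ is the first edge of the track, visit $va_0,\dots,va$ and jump to $a$. The cost is $r_a+1+w(va)=k+1+u_a$.

Otherwise, let $f$ be the previous edge of the track. If $f$ is not a bad descent of $a$, extend the walk for $a$ at $f$ by passing $f$ without a jump. Both the cost and $A_a$ increase by one. If $f=ay$ is a bad descent, take the walk for the active point $y$ at $f$, and jump backward to $a$. Using the values at $f$, the cost is at most $A_y+1-w(f)\le A_a$. Processing $f$ leaves $A_a$ unchanged.\qed
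\end{proof}

\subsection{Feasibility}

\begin{lemma}\label{lem:feasible}
The function $w'$ is feasible for $(P',k-1)$.
\end{lemma}

\begin{proof}
Let $C'$ be a tour of $(P',k-1)$ with at most three forward jumps, and perform the same motion in $P$. The point $v$ is on the right when the line points west, and on the left when it points east. While the line points downward, $v$ can pass only from right to left. While it points upward, $v$ can pass only from left to right. So the line meets $v$ exactly twice, at edges $vc_0$ and $bv$.

At most $k+1$ points of $P'$, including the pivot, ever lie on or to the right of the line. Both new edges are therefore shallow, and in particular $c_0\in L$. We obtain a tour $C$ of $(P,k)$ with
\[
\operatorname{cost}_{w'}(C')=\operatorname{cost}_w(C)-2-D,\qquad D=\sum_i\varepsilon_i\kappa(e_i),
\]
where the sum runs over the facing edges of $C$. These form the stretch between $vc_0$ and $bv$. We need $\operatorname{cost}_{w'}(C')\ge4k$. Since $\operatorname{cost}_w(C)\ge4k+4$, we are done if $D\le2$.

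By Lemma~\ref{lem:halfturn}(b), at most two forward jumps of $C$ occur at facing edges. Backward jumps contribute nonpositively to $D$. We may therefore assume that there are exactly two, at $e$ and later at $e'$, and that $\kappa(e)+\kappa(e')\ge3$. By mirror symmetry, we may assume that $e'$ is a bridge and $\kappa(e)\ge1$.

Trace $C$ backward from $e'$. At first the pivot is an active point of $L$. This remains true when we pass an edge without a jump. It also remains true when we undo a backward jump at a good edge, because a good edge with tail in $L$ has an active head in $L$. Consequently, one of the following holds:
\begin{enumerate}
\item[(i)] between $e$ and $e'$ there is a backward jump at an edge $f$ with $\kappa(f)\ge1$, whose tail is an active point of $L$;
\item[(ii)] the head of $e$ is an active point of $L$.
\end{enumerate}

\smallskip\noindent\textbf{Case 1: $\kappa(e)=2$.}
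The head of $e$ lies in $R$, so (i) holds. By mirror symmetry, there is also a backward jump between $e$ and $e'$ at an edge $f'$ with $\kappa(f')\ge1$, whose head is an active point of $R$. If $f=f'$, this edge is a bridge. In either case the backward jumps contribute at most $-2$, so $D\le2$.

\smallskip\noindent\textbf{Case 2: $\kappa(e)=1$.}
Here $D\le2$ unless all backward jumps at facing edges occur at good edges, so assume that they do. Then $D=3$ and (ii) holds. Thus $e=ca$ is bad, with $c,a\in L$ and $a$ active. It suffices to show that $\operatorname{cost}_w(C)\ge4k+5$.

Let $S$ be the part of $C$ after $vc_0$, up to and including $e$. We claim that $c_0\prec a$. If $a=c_0$, we could keep the pivot $a$ from $vc_0$ through $e$. If $a\prec c_0$, then $a$ lies to the right of $vc_0$, so $a$ is the tail of the first edge of $S$ that contains it. We could jump backward to $a$ there and keep this pivot through $e$. In both situations the new edges are shallow, since $a$ is active at $e$. The resulting tour would have at most two forward jumps, contrary to Lemma~\ref{lem:halfturn}(a). This proves the claim.

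Put $A^0=k+1+u_{c_0}=r_{c_0}+1+w(vc_0)$. Along $S$ before $e$, the pivot $y$ stays in $L$, and $A^0$ plus the cost so far is at least $A_y$. Indeed, equality holds initially. Passing an edge costs one and raises $A_y$ by at most one. A backward jump from $z$ to $y$ at a good edge preserves the inequality, because $A_z+1-w(yz)\ge A_y+1$. Since $e$ is bad, we obtain, with the values at $e$,
\[
A^0+\operatorname{cost}_w(S)\ \ge\ A_c+1+w(e)\ \ge\ A_a+2.
\]

Now modify $C$. At $vc_0$, jump backward to $v$. Then follow the rest of the walk that Lemma~\ref{lem:reach} gives for $a$ at $e$; this is possible because $r_{c_0}<r_a$. Finally, pass $e$ without a jump and continue along $C$. The new tour has the same number of forward jumps, and the cost has changed by at most
\[
-w(vc_0)+(A_a-r_{c_0}-1)+1-\operatorname{cost}_w(S)
=A_a+1-A^0-\operatorname{cost}_w(S)\le-1.
\]
As $w$ is feasible, $\operatorname{cost}_w(C)\ge4k+5$.\qed
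\end{proof}

\subsection{The Drop in Energy}

Let $e$ be a facing edge with $\lambda(e)\ge1$, and let $I(e)$ be its contribution to $E(P,k,w)$ minus its contribution to $E(P',k-1,w')$. Direct calculation gives
\[
I(e)=\begin{cases}
2\bigl(2\lambda(e)-w(e)-1\bigr)&\text{if $e$ is good,}\\
2\lambda(e)-1&\text{if $e$ is bad or plain,}\\
2\bigl(w(e)-1\bigr)&\text{if $e$ is a bridge.}
\end{cases}
\]
We compare this with the potentials $\Phi_a=F_a^2-h_a^2$.

\begin{lemma}\label{lem:potential}
When a facing edge $e$ with $\lambda(e)\ge1$ is processed, the sum of $\Phi_a$ over the endpoints $a$ that are active at $e$ increases by at most $I(e)$.
\end{lemma}

\begin{proof}
All values are taken at $e$. An ascent of $a$ does not change $\Phi_a$.

\smallskip\noindent\textbf{Case 1: $e$ is bad or plain.}
Since $e$ is not a bridge, it is a descent of at most one active point $a$, and $F_a$ does not change. The increase is $2h_a-1$, or $0$ if there is no such point. By~\eqref{eq:lambda}, this is at most $2\lambda(e)-1$.

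\smallskip\noindent\textbf{Case 2: $e=ab$ is a bridge.}
Each of $h_a,F_a,h_b,F_b$ drops by one, so the increase is $2(h_a-F_a)+2(h_b-F_b)$. Join the two walks of Lemma~\ref{lem:reach} by a forward jump at $e$. This gives a tour with three forward jumps, so $A_a+1+w(e)+A_b\ge4k+4$. By the definitions,
\[
2k+1-A_a=(h_a-F_a)+(r_a-p_a+g_a+d_a)-x_a,
\]
and likewise for $b$. Therefore
\begin{align*}
w(e)-1\ \ge\ {}&(h_a-F_a)+(h_b-F_b)\\
&+(r_a-p_a+g_a+d_a-x_b)+(r_b-p_b+g_b+d_b-x_a).
\end{align*}
By mirror symmetry, it remains to prove that $x_b\le r_a-p_a+g_a+d_a$.

Let $yb$ be counted by $x_b$. Then $y\in L$ was active at $yb$, and $y$ lies to the right of $ab$ by the side test. If $y\prec a$, then $ya$ is one of the $r_a-p_a$ ascents of $a$ not yet processed. If $a\prec y$, then $ay$ is a descent of $a$ that precedes $e$. Moreover, $a$ lies to the left of $yb$, so $ay$ precedes $yb$ on the track of $y$. Hence $y$ was active at $ay$, and $ay$ is counted by $g_a+d_a$. This proves the inequality.

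\smallskip\noindent\textbf{Case 3: $e$ is good.}
By mirror symmetry, we may assume that $e=ca$ with $c,a\in L$ and $a$ active. For a point $y\in L$, let $m_y=s_y-g_y-d_y$ count its processed descents that are neither good nor bad. Then
\[
A_y=k+1+F_y+p_y+x_y+m_y.
\]

We claim that $m_c\ge m_a$ and $x_c\ge x_a$. Let $ay$ be a descent of $a$ preceding $e$. Then $y$ lies to the right of $ca$, so $cy$ is a descent of $c$ preceding $e$. Also, $c$ lies to the right of $ay$. By the side test on the track of $y$, the edge $cy$ comes after $ay$ if $y\in L$, and before $ay$ if $y\in R$. So if $y$ is not an active point of $L$ at $ay$, it is not one at $cy$ either. If $y$ is an active point of $R$ at $ay$, it is also one at $cy$. These two statements prove the claim.

Using both parts of~\eqref{eq:lambda}, the inequality $w(e)\le A_a-A_c$, and $h_a>F_a$, we get
\begin{align*}
\tfrac12I(e)&\ge(h_c+p_c)+(h_a+p_a)+A_c-A_a\\
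&=h_c+F_c+2p_c+(h_a-F_a)+(x_c-x_a)+(m_c-m_a)\\
&\ge h_c+F_c.
\end{align*}
If $c$ is active, then $\Phi_c$ increases by exactly $2(h_c+F_c)$, and we are done.

If $c$ is inactive, we must show that $I(e)\ge0$. The side test gives $p_c\le p_a$, so $h_c>h_a>0$ by~\eqref{eq:lambda}. Inactivity then forces $F_c\ge h_c$, and hence $I(e)>0$.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:step}]
By Lemma~\ref{lem:feasible}, only the energy bound remains. Initially $\Phi_a=u_a^2-(k-r_a)^2$. The track of $a$ has $|P'|-1-r_a\ge k-r_a$ descents, so $a$ is eventually inactive. At the first moment when this holds, $0\le h_a\le\max(F_a,0)$, and thus $\Phi_a\ge0$. Every edge with an active endpoint has $\lambda\ge1$. Summing Lemma~\ref{lem:potential} over the facing edges with $\lambda\ge1$ therefore gives
\[
\sum_eI(e)\ \ge\ \sum_{a\in L\cup R}\bigl((k-r_a)^2-u_a^2\bigr).
\]
The shallow edges containing $v$ contribute $\sum_{a\in L\cup R}\bigl((k-r_a)^2+u_a^2\bigr)$ to the old energy and nothing to the new one. Facing edges with $\lambda=0$ also disappear, and their old contribution is nonnegative. All remaining contributions are unchanged. So the energy drops by at least
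\[
2\sum_{a\in L\cup R}(k-r_a)^2=4\sum_{i=0}^ki^2,
\]
as required.\qed
\end{proof}

\section{The Lower Bound}\label{sec:main}

\begin{theorem}\label{thm:main}
We have $c_5=1/16$.
\end{theorem}

\begin{proof}
The upper bound follows from~\eqref{eq:upper}. For the lower bound, let $n=|P|=2k+3$. Every pair of points forms a shallow edge $e$ in exactly one direction, and $\phi(e)=2\lambda(e)+1$. Let $w$ be given by Lemma~\ref{lem:pairs}. Its values are $O(n)$, and it is feasible by Lemma~\ref{lem:example}. Theorem~\ref{thm:energy} yields
\[
\sum_{\{a,b\}}\Bigl(\phi(ab)^2+\bigl(\phi(ab)-2w(ab)\bigr)^2\Bigr)
=4E(P,k,w)+O(n^3)\ \ge\ \frac{n^4}{12}-O(n^3).
\]
By Lemmas~\ref{lem:count} and~\ref{lem:pairs},
\[
32N(P)\ \ge\ \frac{n^5}{12}-\frac{n^5}{15}-O(n^4)=\frac{n^5}{60}-O(n^4).
\]
Letting $n$ tend to infinity through odd values gives $c_5\ge120/1920=1/16$.\qed
\end{proof}

\begin{corollary}\label{cor:measure}
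Let $\nu$ be a Borel probability measure on the plane for which every line has measure zero. Five independent points with law $\nu$ are in convex position with probability at least $1/16$, and some such measure attains this value.
\end{corollary}

\begin{proof}
A sample $P$ of $n\ge5$ points is almost surely in general position. The probability in question is the expectation of $N(P)/\binom n5$, so it is at least $\mu_5(n)/\binom n5$. Now let $n\to\infty$.

For equality, use the continuous form of the parabolic construction of~\cite{SMHM}: take the point $(t,\pm(10+t^2))$ with $t$ uniform in $[0,1]$ and an independent uniform sign. Five such points are in convex position exactly when their signs agree.\qed
\end{proof}

\begin{corollary}\label{cor:finite}
For every $n\ge1$,
\[
\frac{n^5}{1920}-\frac{n^4}{12}\ \le\ \mu_5(n)\ \le\ \binom{\lfloor n/2\rfloor}{5}+\binom{\lceil n/2\rceil}{5}.
\]
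\end{corollary}

\begin{proof}
The upper bound is~\eqref{eq:upper}. For the lower bound, replace the points of an optimal set by congruent discs, so small that choosing one point from each disc preserves all orientations. Let $\nu$ be uniform on their union. The probability that two of five samples lie in the same disc is at most $10/n$. Corollary~\ref{cor:measure} therefore gives $1/16\le120\,\mu_5(n)/n^5+10/n$.\qed
\end{proof}

\section{Concluding Remarks and Future Work}\label{sec:conclusion}

The constructions of~\cite{SMHM} are asymptotically optimal, and any counterexample to their conjectured formula can save only $O(n^4)$ pentagons. The lower bound in Corollary~\ref{cor:finite} is useful only for large $n$. For small $n$, the computational bounds of~\cite{CLKJ,SMHM} are stronger.

\paragraph{\bf Open Problems.}
\begin{enumerate}
\item Is~\eqref{eq:upper} an equality for every $n$? A first step would be to reduce the gap from $O(n^4)$ to $O(n^3)$. Theorem~\ref{thm:energy} has no error term, but we do not control the lower-order terms that relate energy to pentagons.
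\item Which point sets have pentagon density $1/16+o(1)$? The cases of equality in Lemma~\ref{lem:potential} may help to describe them.
\item Can a similar induction be used for hexagons? The current bounds are $0.0031559129\le c_6\le0.0043104203$~\cite{CLKJ}.
\end{enumerate}\end{document}
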